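\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Hin}{H_{\mathrm{in}}}
\newcommand{\Hout}{H_{\mathrm{out}}}

\begin{document}

\title{Local indistinguishability is the only obstruction to invertibility\\ of short-range correlated spin states in every dimension}
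\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topological order can be detected by orthogonal states that agree locally, or by a conditional mutual information that does not decay with distance. We prove that the two tests are equivalent once boundary effects are excluded from both, and that the states which show neither signature are exactly the invertible ones. The result applies to pure spin states on tori of any dimension. Its one assumption is that every region contained in a cube of half the linear size of the torus decouples, stretched-exponentially fast in trace norm, from the complement of its neighbourhood. No Hamiltonian, translation invariance or Markov property is required. Both tests range over regions of arbitrary shape, and the entropic test allows ancillary states and quasi-local evolutions. The main step turns a uniqueness property, that marginals are determined by their local parts, into a circuit that prepares the state. It uses the recovery bound for the measured relative entropy in a regime where the conditional mutual information is large.
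\end{abstract}

\section{Introduction}

The conditional mutual information $I(A:C|B)_\rho=S(AB)_\rho+S(BC)_\rho-S(B)_\rho-S(ABC)_\rho$ controls how well a lost system $C$ can be rebuilt from $B$. Building on~\cite{FR,BHOS}, Sutter, Fawzi and Renner~\cite{SFR} showed that in finite dimensions there is a channel $\cR_{B\to BC}$, determined by $\rho_{BC}$ alone, with
\begin{align}\label{eq:rec}
I(A:C|B)_\rho\ \geq\ D_{\mathbb M}\bigl(\rho_{ABC}\,\|\,\cR_{B\to BC}(\rho_{AB})\bigr)\ \geq\ -2\log F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr).
\end{align}
Here $S$ is the von Neumann entropy, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $D_{\mathbb M}$ is the largest relative entropy between the outcome distributions of a measurement. Our logarithms are natural.

The application in~\cite{SFR} compares two definitions of topological order. The first (TQO) asks for orthogonal states with equal local marginals~\cite{BHV}. The second (TQO$'$) asks that $I(A:C|B)$ stay positive when $A$ and $C$ are far apart, for instance on opposite sides of an annulus~\cite{KP,LW}. It follows from~\eqref{eq:rec} that among orthogonal states with common marginals on $AB$ and $BC$, at most one has a small conditional mutual information. Related bounds appear in~\cite{Kim,KB,KLLRS}, and~\cite{KFM} interprets the entropy operationally at zero correlation length.

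The converse cannot hold as stated. In an example of Bravyi, a cluster state placed along the boundary of an annulus has positive conditional mutual information, although a shallow circuit prepares it~\cite{ZH}. Kim, Levin, Lin, Ranard and Shi~\cite{KLLRS} therefore proposed to minimize the entropy over shallow circuits. The question becomes whether an entropy that cannot be removed must come from locally indistinguishable states.

This question leads to Kitaev's notion of an \emph{invertible} state, one that a local evolution turns into a product state after a suitable second state has been stacked on it (see~\cite{KSY}). Invertible states have no nontrivial superselection sectors~\cite{BGNW}. It is commonly expected that they are the only short-range correlated states without topological order. The difficulty is that the absence of locally indistinguishable states is a uniqueness statement, whereas invertibility asserts that a circuit exists. Known constructions of such circuits start from an assumption which guarantees that marginals can be extended locally. Examples are Markov conditions~\cite{BK}, the entanglement bootstrap axioms~\cite{SKK,KR}, and local extendibility~\cite{KKR,KKiR}. The closest result we know is in~\cite{Why}. There a two-dimensional ``genuine topological state'' with trivial anyon theory is shown to be invertible, by creating patches, joining them and filling the holes.

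In this work we derive the extension property instead of assuming it, and we do so in every dimension. As a result, a short-range correlated pure state is invertible if and only if it has no TQO, and if and only if it has no TQO$'$, in the senses defined below. No description of the excitations is needed, so states with loop-like or immobile excitations are covered.

The proof rewrites the extension problem as the search for a state on a two-sheeted region that passes a collection of local tests. Suppose that some state passes all tests outside a set of defects. We cut the region along a random grid and try to recover the defective sites inside each cell. The relevant conditional mutual information is bounded by the number of defects near the walls of the grid, which is a small fraction of their total number. It may still be large, so the recovery succeeds only with exponentially small probability. By~\eqref{eq:rec}, however, the exponent is small enough for a local filter to produce a state with fewer defects. Repeating this step removes all of them.

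\section{Main result}\label{sec:main}

Fix $D\geq1$. A \emph{family} $\Psi$ is a set of pure states $\psi$, each on a torus $\Lambda=(\mathbb Z/L\mathbb Z)^D$ with a $d$-dimensional spin at every site. The size $L$ varies within the family and $d$ does not. Distances are taken in the maximum norm, and $X^{+w}$ is the set of sites within distance $w$ of $X$. We use the same letter for a unit vector and its density operator, and write $\|\rho-\psi\|_X:=\|\rho_X-\psi_X\|_1$.

\begin{definition}\label{def:src}
$\Psi$ is \emph{short-range correlated} if there are $\kappa,\theta>0$ such that
\begin{align}\label{eq:src}
\|\psi_{XY}-\psi_X\otimes\psi_Y\|_1\leq\kappa|X|\,e^{-w^\theta},\qquad Y=\Lambda\setminus X^{+w},
\end{align}
for all $\psi\in\Psi$, all $w\geq1$, and all sets $X$ contained in a cube of side $L/2$.
\end{definition}

\begin{definition}\label{def:tqo}
An \emph{$(\eta,w)$-witness} for $\psi$ consists of sets $X,Y\subseteq\Lambda$ and a state $\rho$ with
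\begin{align}
\|\rho-\psi\|_{X^{+w}}\leq\eta,\qquad\|\rho-\psi\|_{Y^{+w}}\leq\eta,\qquad F(\rho_{X\cup Y},\psi_{X\cup Y})\leq\eta.
\end{align}
$\Psi$ \emph{has TQO} if there is a $p$ such that, for every $\eta>0$, some $\psi\in\Psi$ has an $(\eta,w)$-witness with $w\geq1/\eta$ for which $(X\cup Y)^{+w}$ lies in a cube of side $\min\{w^p,L/2\}$.
\end{definition}

The sets $X^{+w}$ and $Y^{+w}$ play the roles of $AB$ and $BC$ in~\cite{SFR}. Every set of diameter at most $w$ that meets $X\cup Y$ lies in one of them, so $\rho$ and $\psi$ are locally indistinguishable there. The standard example is an annulus, covered by two arcs, that encloses an anyon. Orthogonality is required on $X\cup Y$ rather than on its neighbourhood. As in the local topological order condition~\cite{BHM} and the information convex set~\cite{SKK}, this margin excludes boundary effects such as Bravyi's example.

An operator $a$ is \emph{$(J,\theta)$-local at $x$} if $\|a\|\leq J$ and, for each $\varrho\geq0$, it is within $Je^{-\varrho^\theta}$ of an operator on $\{x\}^{+\varrho}$. A \emph{quasi-local evolution} is the unitary generated in unit time by a piecewise continuous Hamiltonian $\sum_xv_x(t)$, where $v_x(t)$ is $(J,\theta)$-local at $x$. A \emph{deformation} of $\Psi$ is a family $\{W_\psi(\psi\otimes\psi'):\psi\in\Psi\}$. Here $\psi'$ is a pure state of ancillary spins on the same torus and $W_\psi$ is a quasi-local evolution. The ancilla dimension, $J$ and $\theta>0$ must be independent of $\psi$.

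\begin{definition}
$\Psi$ is \emph{invertible} if it has a deformation that consists of the product states $\ket{0}=\ket{0\cdots0}$.
\end{definition}

\begin{definition}\label{def:tqoprime}
A family is \emph{Markovian} if, for every $p$, we have $\sup I(A:C|B)_\psi\to0$ as $w\to\infty$. The supremum is over its members $\psi$ and over disjoint sets $A,B,C$ in a cube of side $\min\{w^p,L/2\}$ with $\dist(A,C)\geq w$. The family $\Psi$ \emph{has TQO$'$} if none of its short-range correlated deformations is Markovian.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Psi$ be a short-range correlated family of pure states in any dimension $D\geq1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi$ does not have TQO.
\item[(b)] $\Psi$ is invertible.
\item[(c)] $\Psi$ does not have TQO$'$.
\end{enumerate}
\end{theorem}

\begin{remark}
The substance of the theorem is (a)$\Rightarrow$(b). Condition (a) is qualitative: for each $p$ it excludes witnesses of one fixed accuracy. Condition (b) is exact, and its constants do not depend on the system size.
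\end{remark}

\begin{example}
Let $P$ project onto the joint kernel of commuting projectors of bounded range, and suppose that $PaP\propto P$ for every operator $a$ supported in a cube of side $L/2$. If $a'$ is supported so far from $a$ that no projector touches both, then $Paa'P=PaPa'P$. All code states are therefore short-range correlated. This includes the toric codes and Haah's cubic code~\cite{Haah}, so Definition~\ref{def:src} does not by itself exclude topological order.
\end{example}

The proof of (a)$\Rightarrow$(b) has two parts. Section~\ref{sec:prep} constructs a shallow circuit of channels that approximately prepares the local marginals of $\psi$. Section~\ref{sec:exact} converts it into an exact evolution. The other implications are proved in Section~\ref{sec:rest}.

\section{Applications}

The argument of~\cite{SFR} detects a degeneracy on the torus through a region that winds around the torus. Theorem~\ref{thm:main} shows that, for short-range correlated states, a degeneracy is always visible inside contractible cubes.

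\begin{corollary}\label{cor:deg}
Let $\Psi$ be short-range correlated. Suppose that there are $\psi_j\in\Psi$ on tori of sizes $L_j\to\infty$, and states $\rho_j$, such that $F(\rho_j,\psi_j)\to0$ and $\max_X\|\rho_j-\psi_j\|_X\to0$, where $X$ ranges over cubes of side at most $L_j/4$. Then $\Psi$ has TQO and TQO$'$.
\end{corollary}
\begin{proof}
Cover the torus by a bounded number of cubes of side at most $L_j/10$, and take $w=\lfloor L_j/20\rfloor$. Lemma~\ref{lem:inv} shows that $\Psi$ is not invertible.
\end{proof}

The hypotheses of Theorem~\ref{thm:main} mention no Hamiltonian, but its proof supplies one.

\begin{corollary}\label{cor:gap}
Let $\Psi$ be short-range correlated without TQO. Then there are $J,\theta>0$ such that each $\psi\in\Psi$ is the unique ground state of a frustration-free Hamiltonian with $(J,\theta)$-local terms and spectral gap at least $1/4$.
\end{corollary}

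This is shown at the end of Section~\ref{sec:exact}.

\section{Proof of approximate local preparation}\label{sec:prep}

Throughout this section $\Psi$ is short-range correlated and has no TQO. We introduce a large integer $b$ and the parameters
\begin{equation}\label{eq:scales}
\begin{gathered}
w=b^3,\qquad s=b^4,\qquad g=(8s+1)^D,\qquad\ell=4s(bg^3+1),\\
K=(4g^3\ell^{D+1})^2,\qquad m=4bK,\qquad R=4m,\qquad r=2^{D+3}R.
\end{gathered}
\end{equation}
Fix $p=p(D)$ such that $r\leq b^{p-1}$ for large $b$, and consider $\psi\in\Psi$ with $L\geq2b^p$. The sets in the lemmas below are assumed to lie, together with the neighbourhoods that occur, in a cube of side $b^p$. This holds in all our applications of them.

The letter $\nu$ denotes a quantity bounded by $c\exp(-b^{c'})$, where $c,c'>0$ do not depend on $b$, on $\psi$, or on the sets and states involved. Its value may change from line to line. Such quantities remain of this form after taking a root or multiplying by a power of $b$. We write $\rho\approx\sigma$ for $\|\rho-\sigma\|_1\leq\nu$. All statements are for sufficiently large $b$.

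\begin{proposition}\label{prop:prep}
Fix an integer $M$. The torus has a partition into a grid of boxes with sides between $r$ and $2r$, and there is a circuit of $2^D$ layers of channels with the following properties. Each box $Q$ carries one channel, which acts within $Q^{+r/4}$, and the channels in a layer have disjoint supports. The output $\omega$ on input $\ket0$ satisfies $\|\omega-\psi\|_\Xi\leq\nu$ for every cube $\Xi$ of side $Mr$.
\end{proposition}

We proceed in six steps. The first two construct local tests and show that passing them determines the marginals. Steps 3 and 4 construct a state on a two-sheeted region that passes all tests. Step 5 turns this state into an extension channel, and Step 6 assembles the circuit.

\subsection*{Step 1: Local tests}

This step uses only~\eqref{eq:src}. For a projector $P$ we write $P^\perp=1-P$.

\begin{lemma}\label{lem:tests}
For every $X$ there are a projector $P_X$ on $X^{+b}$, an isometry $V$ from the collar $X^{+b}\setminus X$ to a system $X'X''$, and a purification $\phi_{XX'}$ of $\psi_X$, with the following properties.
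\begin{enumerate}
\item[(i)] $\|P_X^\perp\psi\|\leq\nu$ and $\|(1-\proj\phi)VP_X\|\leq\nu$.
\item[(ii)] $\|aP_X\|\leq\|a\psi\|+\nu$ for every contraction $a$ on $X$. In particular, $\|P_Y^\perp P_X\|\leq\nu$ if $Y^{+b}\subseteq X$.
\item[(iii)] For every system $E$ disjoint from $X^{+b}$ and every state $\rho$,
\[
\|\rho_{XE}-\psi_X\otimes\rho_E\|_1\leq4\sqrt{\tr\,\rho P_X^\perp}+\nu.
\]
\item[(iv)] $I(A:X|B)_\psi\leq\nu$ whenever $A,B,X$ are disjoint and $B$ contains the collar.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_0=\Lambda\setminus X^{+b}$. By~\eqref{eq:src} and Uhlmann's theorem~\cite{Uhl}, there is an isometry $V$ on the collar with $\|V\psi-\phi_{XX'}\otimes\chi_{X''Y_0}\|\leq\nu_0$, where $\nu_0>0$ is of type $\nu$. Put $T=V^\dagger(1-\proj\phi)V$, so that $\langle\psi,T\psi\rangle\leq\nu_0^2$. Let $P_X$ be the spectral projector of $T$ for $[0,\nu_0]$. Both norms in (i) are then at most $\sqrt{\nu_0}$.

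For any unit vector $z$, (i) gives
\begin{align}\label{eq:extract}
\|(1-\proj\phi)Vz\|\leq\|P_X^\perp z\|+\nu.
\end{align}
Since $a$ commutes with $V$ and $\|a\phi\|=\|a\psi\|$, this proves (ii). If $z$ purifies $\rho$, then $Vz$ is within twice the right-hand side of~\eqref{eq:extract}, in trace norm, of a product of $\phi$ with another pure state. This proves (iii).

For (iv), the chain rule and strong subadditivity bound $I(A:X|B)_\psi$ by $I(Y_0:X|X^{+b}\setminus X)_\psi$. This equals $I(Y_0:X)_\psi$ because $\psi$ is pure. Now use~\eqref{eq:src} and the Alicki--Fannes inequality~\cite{AF}, whose dimension factor is $|X|\log d$.
\end{proof}

\subsection*{Step 2: A local-to-global inequality}

The absence of TQO enters only through the next lemma. The idea is that the component of a vector which fails a large test, but passes the smaller ones, would be a witness.

\begin{lemma}\label{lem:union}
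There is a constant $c_1$ such that, for all $X,Y$ and all unit vectors $v$,
\begin{align}
\|P_{X\cup Y}^\perp v\|\leq c_1\bigl(\|P_{X^{+w}}^\perp v\|+\|P_{Y^{+w}}^\perp v\|\bigr)+\nu.
\end{align}
\end{lemma}
\begin{proof}
Since $\Psi$ has no TQO, there is an $\eta>0$ such that for $b\geq1/\eta$ no $(\eta,b)$-witness exists in a cube of side $b^p$. Let $\epsilon$ be the sum in parentheses, and let $\nu_1\geq e^{-b}$ be a quantity of type $\nu$ that bounds the errors in Lemma~\ref{lem:tests}. Put
\[
\Omega_j=(X\cup Y)^{+jb},\qquad T_j=P_{\Omega_j}^\perp,\qquad\alpha_j=\|T_jv\|.
\]
We may assume $\alpha_0>\nu_1^{1/4}$. For $i<j$ we have $\|T_i-T_iT_j\|\leq\nu_1$. Hence $\alpha_j\geq\alpha_0/2$ and
\begin{align}\label{eq:plateau}
\|T_jv-T_iv\|^2\leq\alpha_j^2-\alpha_i^2+2\nu_1.
\end{align}
The product of the ratios $\alpha_3/\alpha_0,\ \alpha_6/\alpha_3,\ldots$ never exceeds $1/\alpha_0\leq e^{b/4}$. There is thus a $j$ with $j+3\leq b^2$ and $\alpha_{j+3}\leq(1+O(1/b))\alpha_j$. Set $v'=T_{j+3}v/\alpha_{j+3}$.

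By~\eqref{eq:plateau}, $v'$ is within $o(1)$ of the range of $T_j$, uniformly as $b\to\infty$. On the other hand $\|T_j\psi\|\leq\nu_1$. Since $T_j$ acts on $\Omega_{j+1}$, the marginals of $v'$ and $\psi$ on $\Omega_{j+1}$ have fidelity $o(1)$.

Let $P'=P_{X^{+(j+2)b}}$. Its support lies in both $\Omega_{j+3}$ and $X^{+w}$, so Lemma~\ref{lem:tests}(ii) gives
\[
\|P'^\perp T_{j+3}v\|\leq\|P'^\perp v\|+\nu_1\leq\epsilon+2\nu_1.
\]
By Lemma~\ref{lem:tests}(iii), $\|v'-\psi\|_{X^{+(j+2)b}}\leq8\epsilon/\alpha_0+o(1)$. The same holds for $Y$. But the sets $X^{+(j+1)b}$ and $Y^{+(j+1)b}$ and the state $v'$ do not form an $(\eta,b)$-witness. Therefore $8\epsilon/\alpha_0+o(1)>\eta$, and $\alpha_0\leq16\epsilon/\eta$.
\end{proof}

Define the \emph{test at $x$} to be the projector $h_x:=P^\perp_{\{x\}^{+s}}$. It acts within distance $s+b\leq2s$ of $x$. Its support meets those of at most $g$ tests, itself included.

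\begin{lemma}\label{lem:ltg}
There is a constant $c_2\geq1$ such that, for every $X$,
\begin{align}\label{eq:ltg}
P_X^\perp\leq c_2\sum_{x\in X}h_x+\nu.
\end{align}
\end{lemma}
\begin{proof}
Tile a cube containing $X$ by cubes of side $\lfloor s/2\rfloor$. Colour the tiles with $2^D$ colours according to the parities of their coordinates, and let $X_c$ be the part of $X$ with colour $c$. Applying Lemma~\ref{lem:union} $2^D-1$ times bounds $\|P_X^\perp v\|$ by $\nu$ plus a constant times $\sum_c\|P^\perp_{X_c^{+u_c}}v\|$, where $u_c\leq2^Dw$.

Fix $c$. The set $X_c^{+(u_c+b)}$ is a union of pieces $Y_i$, one for each tile of colour $c$ that meets $X$. The sets $Y_i^{+b}$ are disjoint, and each lies in $\{x_i\}^{+s}$ for a site $x_i\in X$ of the corresponding tile. By repeated use of Lemma~\ref{lem:tests}(iii), every unit vector in the range of $\prod_iP_{Y_i}$ has a marginal within $\nu$ of $\bigotimes_i\psi_{Y_i}$. So does $\psi$. It follows from Lemma~\ref{lem:tests}(i) that $\|P^\perp_{X_c^{+u_c}}\prod_iP_{Y_i}\|\leq\nu$. Finally, $1-\prod_iP_{Y_i}\leq\sum_iP_{Y_i}^\perp$, and $\|P_{Y_i}^\perp v\|\leq\|h_{x_i}v\|+\nu$ by Lemma~\ref{lem:tests}(ii).
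\end{proof}

\subsection*{Step 3: Locating defects on a two-sheeted region}

Fix two sets $Z$ and $Y$. Our aim is to extend the marginal of $\psi$ from a neighbourhood of $Z$ to $Z\cup Y$, by acting only near $Y$. Let $\Xi$ be a cube containing $(Z\cup Y)^{+R}$, and define
\begin{align}\label{eq:sheets}
\Theta=Z^{+R}\cap Y^{+R},\qquad X_1=\Xi^{+b}\setminus\Theta,\qquad X_2=Z\cup Y.
\end{align}
Every site of $X_1^{+m}\cap X_2^{+m}$ is within distance $m$ of one of the sets $Z,Y$, and at distance more than $3m$ from the other. This splits the intersection into a part $O$ near $Z$ and a part $O'$ near $Y$, with $\dist(O,O')>2m$.

Let $\cM$ be obtained from disjoint copies of $X_1^{+m}$ and $X_2^{+m}$, the \emph{sheets}, by identifying them along $O$ but not along $O'$. Place a spin at each site of $\cM$, and let $\pi:\cM\to\Lambda$ be the natural projection. Two sites of $\cM$ are adjacent if they have distance one in one of the sheets, and we use the resulting graph distance. For $0\leq t\leq m$, let $\cM_t$ be the union of $X_1^{+t}$ in the first sheet and $X_2^{+t}$ in the second. Regions immersed in a lattice were used for a different purpose in~\cite{Has}.

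A neighbour of a site of $O$ that belongs to both sheets lies in $O$ as well. The gluing therefore creates no new neighbours for a site in the interior of a sheet. Consequently, for $x\in\cM_{m/2}$, the map $\pi$ sends the ball of radius $m/2$ around $x$ isometrically onto the corresponding ball in $\Lambda$. We use this to define the test $h_x$ on $\cM$. Lemmas~\ref{lem:tests} and~\ref{lem:ltg} apply inside any such ball, and inside either sheet.

For $t\leq m/2$, the \emph{energy on $\cM_t$} of a state $\rho$ on $\cM$ is $\sum_{x\in\cM_t}\tr\,\rho h_x$. We call $\Sigma\subseteq\cM_t$ a \emph{defect set for $\cM_t$} if some state $\rho$ satisfies
\begin{align}\label{eq:defect}
\sum_{x\in\cM_t\setminus\Sigma}\tr\,\rho h_x\leq\nu_*.
\end{align}
The threshold $\nu_*$ is a fixed quantity of type $\nu$, chosen in the next proof. Because it is fixed, errors will not accumulate when we iterate.

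\begin{lemma}\label{lem:locate}
Let $\ell\leq t\leq m/2$. If some state has energy $\epsilon$ on $\cM_t$, then $\cM_{t-\ell}$ has a defect set of size at most $\ell^{D+1}(\epsilon+\nu)$.
\end{lemma}
\begin{proof}
Let $v$ purify the state. Colour $\cM_t$ with $g$ colours so that distinct sites of the same colour are more than $4s$ apart. A \emph{layer} measures all tests of one colour, and a \emph{sweep} consists of one layer for each colour. Perform $n=bg^2$ sweeps, that is, $N=ng$ layers. Note that $\ell=4s(N+1)$.

The \emph{cone} of $x\in\cM_{t-\ell}$ consists of the measurements in layer $i$ at sites within distance $4s(N+1-i)$ of $x$, for $i=1,\ldots,N$. Let $\Sigma$ be the random set of those $x$ whose cone contains an outcome $1$, and let $\rho'$ be the state after all measurements. A measurement outside the cone commutes with $h_x$ and with all later measurements in the cone. Hence, if $\Gamma_x$ is the time-ordered product of the projectors $1-h_y$ over the cone,
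\begin{align}\label{eq:cone}
\Pr[x\notin\Sigma]=\|\Gamma_xv\|^2,\qquad\mathbb E\bigl[1_{x\notin\Sigma}\,\tr\,\rho'h_x\bigr]=\|h_x\Gamma_xv\|^2.
\end{align}

Write $\Gamma_x=\Pi_n\cdots\Pi_1$, where $\Pi_k$ comes from sweep $k$. Let $Y_k$ be the ball of radius $4s(N+1-kg)$ around $x$. Then $\Pi_k$ contains a factor $1-h_y$ for every $y\in Y_k$, and all of its factors act within $Y_{k-1}$. Lemma~\ref{lem:tests}(ii) gives $\|P_{Y_0}\Gamma_x-P_{Y_0}\|\leq\nu$. Therefore $\Pr[x\in\Sigma]\leq\|P_{Y_0}^\perp v\|^2+\nu$, and~\eqref{eq:ltg} yields
\begin{align}\label{eq:size}
\mathbb E|\Sigma|\leq c_2(2\ell+1)^D\epsilon+\nu.
\end{align}

For the second quantity in~\eqref{eq:cone} we use the detectability lemma in the form of~\cite{AAV}. It states that if each of the projectors $h_y$ commutes with all but at most $g$ others, and $\Pi=\prod_y(1-h_y)$ in any order, then $\sum_y\|h_y\Pi z\|^2\leq g^2(1-\|\Pi z\|^2)$ for unit vectors $z$. Together with~\eqref{eq:ltg}, it gives
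\[
\|P_{Y_k}^\perp\Pi_kz\|^2\leq c_2g^2\bigl(1-\|P_{Y_k}^\perp\Pi_kz\|^2\bigr)+\nu,
\qquad\text{so}\qquad
\|P_{Y_k}^\perp\Pi_k\|^2\leq1-\frac1{4c_2g^2}.
\]
Also $\|P_{Y_k}^\perp\Pi_kP_{Y_{k-1}}\|\leq\nu$ and $\|h_xP_{Y_n}\|\leq\nu$, by Lemma~\ref{lem:tests}(ii). Induction on $k$ now shows that
\[
\|h_x\Gamma_x\|\leq\Bigl(1-\frac1{4c_2g^2}\Bigr)^{n/2}+(n+1)\nu,
\]
which is of type $\nu$. The expectation of $\sum_{x\in\cM_{t-\ell}\setminus\Sigma}\tr\,\rho'h_x$ thus has a bound of type $\nu$ that is independent of $v$ and $t$. We define $\nu_*$ as three times this bound. By Markov's inequality, some outcome satisfies both~\eqref{eq:defect} on $\cM_{t-\ell}$ and $|\Sigma|\leq3\,\mathbb E|\Sigma|$. The claim follows from~\eqref{eq:size}.
\end{proof}

\subsection*{Step 4: Removing defects with a recovery map}

The next lemma is the centre of the proof. Its random grid is modelled on the deformation theorem of Federer and Fleming~\cite{FF}. The passage from an exponentially small success probability to a small number of errors is in the spirit of the blowing-up lemma~\cite{AGK}.

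\begin{lemma}\label{lem:shrink}
Let $K\leq t\leq m/2$. If $\Sigma$ is a defect set for $\cM_t$, then some state has energy at most $g^3|\Sigma|/\sqrt K+\nu$ on $\cM_{t-K}$.
\end{lemma}
\begin{proof}
Let $\rho$ satisfy~\eqref{eq:defect}. Cover $\pi(\cM)$ by a grid of cubes of side $K$. Let $\Sigma_0$ be the set of $x\in\Sigma$ for which the ball of radius $4s$ around $\pi(x)$ meets more than one grid cube. By averaging over shifts, we may choose the grid so that
\begin{align}\label{eq:wall}
|\Sigma_0|\leq8Ds|\Sigma|/K.
\end{align}
The \emph{cell} of $x\in\cM_{t-K}$ is the lift through $x$ of the grid cube containing $\pi(x)$. Cells lie in $\cM_t$, and distinct cells are disjoint. For a cell $Q$, let $Q^\circ$ be the set of sites whose $b$-neighbourhood lies in $Q$. Define
\[
\cU=\bigcup_QQ^\circ,\qquad C=\cU\cap\Sigma,\qquad B=(\cU\cap\Sigma^{+b})\setminus\Sigma,\qquad A=\cU\setminus\Sigma^{+b},
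\]
and let $\sigma_{ABC}=\bigotimes_Q\psi_{\pi(Q^\circ)}$.

\smallskip\noindent\emph{Properties of $\sigma$.}
By~\eqref{eq:ltg} and~\eqref{eq:defect}, $\tr\,\rho P^\perp_{Q^\circ\setminus\Sigma}\leq\nu$ for each cell. Applying Lemma~\ref{lem:tests}(iii) to one cell after another gives
\begin{align}\label{eq:AB}
\rho_{AB}\approx\sigma_{AB}.
\end{align}
Split $C$ into $C_1=C\cap\Sigma_0$ and $C_2=C\setminus\Sigma_0$. In each cell, the collar of $C_2$ is contained in $BC_1$. Lemma~\ref{lem:tests}(iv) and additivity over the cells give
\begin{align}\label{eq:cost}
I(A:C|B)_\sigma=I(A:C_1|B)_\sigma+I(A:C_2|BC_1)_\sigma\leq2|\Sigma_0|\log d+\nu.
\end{align}

We sort the tests $h_x$ with $x\in\cM_{t-K}$ into three groups.
\begin{itemize}
\item Let $\Hout$ be the sum of the tests with $\dist(x,\Sigma)>2s$. It acts trivially on $BC$, and $\tr\,\rho\Hout\leq\nu_*$.
\item Let $\Hin$ be the sum of the other tests that are supported in some $Q^\circ$. It has at most $n:=g|\Sigma|$ terms, and $\tr\,\sigma\Hin\leq\nu$.
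\item Each remaining test is centred within distance $2s$ of $\Sigma_0$. These tests contribute at most $g|\Sigma_0|$ to the energy of any state.
\end{itemize}

If $\Sigma_0$ is empty, discard $C$ from $\rho$ and apply the recovery map of $\sigma$. By~\eqref{eq:rec}, \eqref{eq:AB} and~\eqref{eq:cost}, the result is within $\nu$ of $\sigma$ on $ABC$, and the expectation of $\Hout$ is unchanged. Its energy is at most $\nu$. From now on we assume $|\Sigma_0|\geq1$.

\smallskip\noindent\emph{Recovery.}
The success probability may now be much smaller than $\nu$, so we first remove the high-energy tail of $\rho$. Let $\tilde\rho$ be $\rho$ projected onto the spectral subspace $\Hout\leq1$ and normalized. Then $\tilde\rho\approx\rho$. By~\eqref{eq:AB} and Uhlmann's theorem, $\tilde\rho_{AB}$ has an extension $\tilde\sigma_{ABC}\approx\sigma_{ABC}$. The Alicki--Fannes inequality and~\eqref{eq:cost} give
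\[
I(A:C|B)_{\tilde\sigma}\leq\Delta:=2|\Sigma_0|\log d+1.
\]
Let $\cR_{B\to BC}$ be the recovery map of $\tilde\sigma$, and put $\omega=\cR_{B\to BC}(\tr_C\tilde\rho)$. This state is supported exactly on the subspace $\Hout\leq1$, and $\omega_{ABC}=\cR_{B\to BC}(\tilde\sigma_{AB})$.

Measure whether $\Hin\leq1$. The answer is yes with probability at least $1/2$ in $\tilde\sigma$. If $q$ is its probability in $\omega$, then the relative entropy of the two outcome distributions is at least $\frac12\log(1/q)-\log2$. The first inequality in~\eqref{eq:rec} therefore gives
\begin{align}\label{eq:overlap}
q\geq e^{-4\Delta}.
\end{align}

\smallskip\noindent\emph{Filtering.}
Let $u$ purify $\omega$. Put $G=1-\Hin/n$ and $k=\lceil\sqrt{n\Delta}\,\rceil$, and let $\langle\cdot\rangle$ denote expectations in the state $G^ku/\|G^ku\|$. Since $n\geq2$, inequality~\eqref{eq:overlap} yields
\begin{align}\label{eq:norm}
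\|G^ku\|^2\geq(1-1/n)^{2k}q\geq e^{-4k/n-4\Delta}.
\end{align}
We have $G^{2k}e^{2k\Hin/n}\leq1$, so $\langle e^{2k\Hin/n}\rangle\leq e^{4k/n+4\Delta}$. By Jensen's inequality,
\begin{align}\label{eq:in}
\langle\Hin\rangle\leq2+2n\Delta/k.
\end{align}

To bound $\langle\Hout\rangle$ we use the imaginary-time expansion of~\cite{AKL}. The $j$-fold commutator of $\Hout$ with $1-h_x$ has norm at most $(2g)^jj!$, because at the $i$-th step at most $ig$ terms contribute. With $\lambda=1/(4g)$, it follows that $\|e^{\lambda\Hout}(1-h_x)e^{-\lambda\Hout}\|\leq2$. The same bound holds for $G$, which is a convex combination of such projectors and the identity. Hence
\[
\|e^{\lambda\Hout}G^ku\|\leq2^k\|e^{\lambda\Hout}u\|\leq2^ke^\lambda.
\]
Using~\eqref{eq:norm} and Jensen's inequality again, we obtain
\begin{align}\label{eq:out}
\langle\Hout\rangle\leq1+8g(k+\Delta).
\end{align}

Finally, $\Delta=O(|\Sigma_0|)$ and $|\Sigma_0|\leq|\Sigma|$. The sum of~\eqref{eq:in}, \eqref{eq:out} and $g|\Sigma_0|$ is therefore $O(g^{3/2}\sqrt{|\Sigma||\Sigma_0|})$. By~\eqref{eq:wall} this is $O(g^2|\Sigma|/\sqrt K)$, with a constant that depends only on $D$ and $d$.
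\end{proof}

\begin{lemma}\label{lem:two}
There is a state $\Phi$ on $\cM$ whose marginal on the set $X_i$ in sheet $i$ is within $\nu$ of $\psi_{X_i}$, for $i=1,2$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be a defect set for $\cM_t$, where $2K\leq t\leq m/2$. Lemmas~\ref{lem:shrink} and~\ref{lem:locate} and the choice of $K$ in~\eqref{eq:scales} give a defect set for $\cM_{t-2K}$ of size at most $|\Sigma|/4+\nu$. Sizes are integers, so this size is at most $|\Sigma|/2$.

Start with $t=m/2=2bK$ and the trivial defect set $\Sigma=\cM_t$, whose size is at most $2b^{pD}<2^b$. After $b$ repetitions we find that the empty set is a defect set for $\cM_0$. Let $\Phi$ be the corresponding state, and apply~\eqref{eq:ltg} and Lemma~\ref{lem:tests}(iii) in each sheet.
\end{proof}

\subsection*{Step 5: Extension channels}

The following conclusion is a form of local extendibility in the sense of~\cite{KKR,KKiR}.

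\begin{lemma}\label{lem:ext}
For all $Z$ and $Y$ there is a channel $\cE$ on $Y^{+R}$ that first discards all its input spins outside $\Theta=Z^{+R}\cap Y^{+R}$ and satisfies $\|\cE(\psi)-\psi\|_{Z\cup Y}\leq\nu$.
\end{lemma}
\begin{proof}
We use the sets in~\eqref{eq:sheets} and the state $\Phi$ of Lemma~\ref{lem:two}. Split $X_2$ into $Z\setminus Y^{+R}$ and $N=X_2\cap Y^{+R}$. The first part lies in $(\Xi\setminus\Theta)\cap O$, so it is shared by the two sheets. The copy of $N$ in the second sheet is disjoint from the copy of $X_1$ in the first, because $N\cap O\subseteq\Theta$.

Let $V$ and $\phi_{\Xi\Xi'}$ be given by Lemma~\ref{lem:tests} for $\Xi$, and apply $V$ to $\Phi$ in the first sheet. Since $\Phi_{X_1}\approx\psi_{X_1}$, the marginal of $V\Phi V^\dagger$ on $(\Xi\setminus\Theta)\Xi'$ is within $\nu$ of that of $\phi$. In $\phi$, this marginal is purified by $\Theta$. Uhlmann's theorem thus provides a channel from $\Theta$ to $N$ that maps $\phi$ to within $\nu$ of the marginal of $V\Phi V^\dagger$ on $(\Xi\setminus\Theta)\Xi'N$. Here $N$ is taken in the second sheet.

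Now keep only $Z\setminus Y^{+R}$ and $N$, and use $\phi_\Xi=\psi_\Xi$ and $\Phi_{X_2}\approx\psi_{X_2}$. This shows that the channel maps $\psi_{(Z\setminus Y^{+R})\cup\Theta}$ to within $\nu$ of $\psi_{Z\cup Y}$. We obtain $\cE$ by writing its output to the sites of $N$ and resetting the other sites of $Y^{+R}$.
\end{proof}

\subsection*{Step 6: Proof of Proposition~\ref{prop:prep}}

Given extension channels, the circuit is assembled as in~\cite{BK,KKR}. Cut each direction of the torus into an even number of intervals with lengths between $r$ and $2r$. Colour the resulting boxes by parity with the colours $1,\ldots,2^D$. Let $\Lambda_c$ be the union of the boxes with colour at most $c$, and put
\[
t_c=2(2^D-c)R,\qquad Z_c=\Lambda_c^{+t_c}.
\]
Then $Z_0$ is empty and $Z_{2^D}=\Lambda$.

The layer $\cE_c$ applies, for each box $Q$ of colour $c$, the channel of Lemma~\ref{lem:ext} with
\[
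Y=Q^{+(t_c+2s)},\qquad Z=\Lambda_{c-1}^{+(t_c+2s)}\cap Q^{+r}.
\]
This channel acts within $Q^{+r/4}$ and reads only spins in $Z_{c-1}$. The supports of different channels in the layer are more than $r/2$ apart.

Let $x\in Z_c$. The support of $h_x$ meets the support of at most one of these channels, and in that case it lies in the corresponding set $Z\cup Y$. Thus $\tr\,\cE_c(\psi)h_x\leq\nu$. By~\eqref{eq:ltg} and Lemma~\ref{lem:tests}(iii),
\begin{align}\label{eq:layer}
\|\cE_c(\psi)-\psi\|_{Z_c\cap\Xi}\leq\nu
\end{align}
for every cube $\Xi$ of side $O(r)$.

For any $\rho$, the marginal of $\cE_c(\rho)$ on $Z_c\cap\Xi$ is obtained by a fixed channel from the marginal of $\rho$ on $Z_{c-1}\cap\Xi^{+3r}$. The states $\omega_c=\cE_c\circ\cdots\circ\cE_1(\proj0)$ therefore satisfy, by~\eqref{eq:layer},
\[
\|\omega_c-\psi\|_{Z_c\cap\Xi}\leq\|\omega_{c-1}-\psi\|_{Z_{c-1}\cap\Xi^{+3r}}+\nu.
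\]
Applying this $2^D$ times proves the proposition.\qed

\section{Extension to exact invertibility}\label{sec:exact}

We now complete the proof of (a)$\Rightarrow$(b). We will fix one sufficiently large value of $b$. Members of $\Psi$ with $L<2b^p$ need no argument, since every unitary on a torus of bounded size is a quasi-local evolution with bounded constants.

For the other members, dilate the circuit of Proposition~\ref{prop:prep} to a unitary circuit $U$, with one ancilla for each box. The ancilla dimension is bounded in terms of $d$ and $r$. In this section each box, together with its ancilla, is treated as one site $x$ of a coarse torus. Conjugation by $U$ enlarges supports by at most $2^{D+1}$ coarse sites. Let $n_x=1-\proj0_x$ and $q_x=Un_xU^\dagger$. Then $v=U\ket0$ is the unique ground state of $\sum_xq_x$. We connect this Hamiltonian by a gapped path to one that does not couple the spins to the ancillas.

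\subsection*{Step 1: A decoupled Hamiltonian}

Let $X_x$ be the set of original spins in the boxes within distance $2^{D+1}$ of $x$, and write $P_x=P_{X_x}$. Taking $M=2^{D+3}+3$ in Proposition~\ref{prop:prep} gives $\|P_x^\perp v\|\leq\nu$. Let $e_x=\langle\psi|q_x|\psi\rangle$, a positive contraction on the nearby ancillas, and put $k_x=P_x^\perp+e_x$.

Let $V$ and $\phi$ be given by Lemma~\ref{lem:tests} for $X_x$. The isometry $V$ commutes with $q_x$ and $e_x$, and $\langle\phi|q_x|\phi\rangle=e_x$. For a unit vector $z$, put $\delta=\|P_x^\perp z\|+\nu$. Replacing $Vz$ by $\proj\phi Vz$ and using~\eqref{eq:extract}, we find
\[
\|q_xz\|\leq\|e_x^{1/2}z\|+\delta,\qquad\|e_x^{1/2}z\|\leq\|q_xz\|+2\delta.
\]
The first inequality gives $k_x+\nu_2\geq q_x/2$ for some $\nu_2$ of type $\nu$. The second, for $z=v$, gives $\|k_xv\|\leq\nu$.

The operator $U^\dagger k_xU$ acts on the ball of radius $2^{D+2}+1$ around $x$. Let $p_x$ be the projector onto the orthogonal complement of $\ket0$ on this ball, and set $u_x=p_x(U^\dagger k_xU+\nu_2)p_x$. Then
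\begin{align}\label{eq:ux}
u_x\ket0=0,\qquad n_x/2\leq u_x\leq3,\qquad\|u_x-U^\dagger k_xU\|\leq\nu.
\end{align}

\subsection*{Step 2: Making $\psi$ an exact ground state}

Fix a site in the box $x$, and choose $r_0=O(r)$ with $r_0\geq b$ such that $P_x$ acts within distance $r_0$ of this site. Put $r_j=2^jr_0$. For $j\geq1$, let $P^{(j)}$ be the projector of Lemma~\ref{lem:tests} for the ball of radius $r_j$, with the collar width $b$ replaced by $r_j$. This is allowed because that lemma uses only~\eqref{eq:src}. At the first $j$ with $r_j>L/8$, take $P^{(j)}=\proj\psi$ instead and stop. Define
\[
a^{(0)}=P_x^\perp,\qquad a^{(j)}=a^{(j-1)}(1-P^{(j)}),
\]
and let $a_x$ be the last of these contractions. Then $a_x\psi=0$.

The operator $a^{(j-1)}$ acts within radius $r_j$. By Lemma~\ref{lem:tests}(i) and (ii), there are $c,c'>0$ independent of $b$ and $j$ with
\[
\|a^{(j)}-a^{(j-1)}\|=\|a^{(j-1)}P^{(j)}\|\leq c\exp\bigl(-(2^{j-1}b)^{c'}\bigr).
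\]
This difference acts within $O(2^j)$ coarse sites of $x$. Hence $a_x^\dagger a_x-P_x^\perp$ is $(J_b,\theta_0)$-local on the coarse torus, where $\theta_0$ is independent of $b$ and $J_b\to0$ as $b\to\infty$.

\subsection*{Step 3: A gapped path}

For $0\leq\tau\leq1$ let
\[
H(\tau)=\sum_x\bigl[(1-\tau)q_x+\tau(a_x^\dagger a_x+e_x)\bigr].
\]
By~\eqref{eq:ux} and Step 2, $U^\dagger H(\tau)U$ is the sum of $\sum_x[(1-\tau)n_x+\tau u_x]$ and a quasi-local perturbation. The strength of the perturbation tends to zero as $b\to\infty$, while its decay exponent is fixed. The threshold in Lemma~\ref{lem:stab} does not depend on the dimensions of the sites. We can thus fix $b$ so that, for all $\tau$ and all $\psi$ under consideration, $H(\tau)$ has a unique ground state and a gap of at least $1/4$.

The Hamiltonian $H(1)$ is the sum of $\sum_xa_x^\dagger a_x$, which acts on the spins and has $\psi$ as a ground state, and an operator on the ancillas.  Its unique ground state is therefore of the form $\psi\otimes\psi'$. By Facts~\ref{fact:lr} and~\ref{fact:flow}, a quasi-local evolution $W$ maps $v$ to $\psi\otimes\psi'$. Since $b$ is now fixed, $WU$ and its inverse are quasi-local evolutions on the original torus, with constants independent of $\psi$. This proves that $\Psi$ is invertible.

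It also shows that $\sum_xa_x^\dagger a_x$ has the unique ground state $\psi$ and a gap of at least $1/4$. This proves Corollary~\ref{cor:gap}, where for $L<2b^p$ we use the Hamiltonian $1-\proj\psi$.

\section{Proof of the remaining implications}\label{sec:rest}

The implication (b)$\Rightarrow$(a) is the case $k=2$ of the following light-cone argument, which adapts the one in~\cite{BHV}.

\begin{lemma}\label{lem:inv}
Let $\Psi$ be invertible, and fix $k$ and $p$. Let $\psi\in\Psi$, and let $X_1,\ldots,X_k$ have at most $w^p$ sites each. If $\|\rho-\psi\|_{X_i^{+w}}\leq\eta$ for all $i$, then $\|\rho-\psi\|_{X_1\cup\dots\cup X_k}\leq2\sqrt{k\eta}+o(1)$, uniformly as $w\to\infty$.
\end{lemma}
\begin{proof}
Let $W(\psi\otimes\psi')=\ket0$, and let $\Pi_i$ project onto $\ket0$ on $X_i^{+w/2}$. By Fact~\ref{fact:lr}, $W^\dagger\Pi_iW$ is within $o(1)$ of an operator on $X_i^{+w}$. The state $\rho'=W(\rho\otimes\psi')W^\dagger$ therefore satisfies $\tr\,\rho'\Pi_i\geq1-\eta-o(1)$. The $\Pi_i$ commute, so $\rho'$ is within $2\sqrt{k\eta}+o(1)$ of $\ket0$ on $\bigcup_iX_i^{+w/2}$. For a contraction $a$ on $\bigcup_iX_i$, the operator $WaW^\dagger$ is within $o(1)$ of an operator on this set.
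\end{proof}

The implication (b)$\Rightarrow$(c) holds because product states are short-range correlated and Markovian. For its converse we need a version of the argument of~\cite{SFR} that does not compare the entropies of the two states.

\begin{lemma}\label{lem:markov}
A short-range correlated Markovian family does not have TQO.
\end{lemma}
\begin{proof}
Suppose there is a sequence of witnesses $(X,Y,\rho)$ as in Definition~\ref{def:tqo}, with $\eta\to0$. Put $b=\lfloor w/2\rfloor$ and
\[
C=Y\setminus X,\qquad N=C^{+b},\qquad B=X\cap N,\qquad A=N^{+b}\setminus N,\qquad E=\Lambda\setminus N^{+b}.
\]
Then $\dist(A,C)>b$, so $I(A:C|B)_\psi\to0$. Let $\cR_{B\to BC}$ be the recovery map of $\psi_{BC}$. In this proof $\simeq$ denotes equality up to $o(1)$ in trace norm. By~\eqref{eq:rec}, $\cR(\psi_{AB})\simeq\psi_{ABC}$.

Let $V$ and $\phi_{NN'}$ be given by Lemma~\ref{lem:tests} for $N$. The isometry $V$ acts on $A$, and applying it gives $\cR(\phi_{BN'})\simeq\phi_{BCN'}$. Since $N^{+b}\subseteq Y^{+w}$, we have $\tr\,\rho P_N^\perp\to0$. By~\eqref{eq:extract}, $V\rho V^\dagger\simeq\phi_{NN'}\otimes\rho'_{N''E}$ for some state $\rho'$. As $V$ is an isometry that commutes with $\cR$, it follows that $\cR(\rho_{ABE})\simeq\rho_{ABCE}$. The same holds for $\psi$. Hence
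\[
\rho_{X\cup Y}\simeq\cR(\rho_X)\simeq\cR(\psi_X)\simeq\psi_{X\cup Y},
\]
which contradicts $F(\rho_{X\cup Y},\psi_{X\cup Y})\to0$.
\end{proof}

Now assume (c), so that $\Psi$ has a short-range correlated Markovian deformation. By Lemma~\ref{lem:markov} and the implication (a)$\Rightarrow$(b), this deformation is invertible. A deformation of a deformation is again a deformation, so $\Psi$ is invertible. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

For short-range correlated pure states, Theorem~\ref{thm:main} shows that the two approaches to topological order compared in~\cite{SFR} detect the same thing, namely the failure of invertibility. The measured relative entropy in~\eqref{eq:rec} is important for the proof. The fidelity bound would give an exponentially small overlap with $\tilde\sigma$, but this overlap could come entirely from the small part of $\tilde\sigma$ that fails the tests. The stronger bound gives~\eqref{eq:overlap} for the event that we need.

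The theorem has limitations. Condition~\eqref{eq:src} is an assumption, and we do not derive it from a spectral gap. The witnesses obtained for a non-invertible family have errors that tend to zero, but we give no rate and do not control their shape. In particular, we do not identify them with superselection sectors of an infinite system. Definition~\ref{def:tqoprime} allows stacking with an arbitrary ancillary state, which is more than the minimization in~\cite{KLLRS} allows, and we do not determine the value of the entropy that remains. Fermionic systems and mixed states are not treated.

\appendix
\section*{Appendices}

\section{General facts about quasi-local evolutions}

We use two standard results. Their constants depend on $D$ and on the norms and decay rates involved, but not on the system size or on the dimensions of the sites~\cite{NSY}. A \emph{filter} is a real function with $|f(\tau)|=O(e^{-|\tau|^{1/2}})$, and we write
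\[
\cF_{H,f}(a)=\int f(\tau)\,e^{i\tau H}ae^{-i\tau H}\,d\tau.
\]

\begin{fact}[Lieb--Robinson bound~\cite{NSY}]\label{fact:lr}
For a possibly time-dependent Hamiltonian with $(J,\theta)$-local terms there are $c,\theta'>0$ with the following property. An operator $a$ on $X$, evolved for time $t$, is within $c|X|\|a\|\exp(c|t|-\varrho^{\theta'})$ of an operator on $X^{+\varrho}$. Consequently, evolution for unit time maps $(J_1,\theta_1)$-local operators to $(O(J_1),\theta_2)$-local operators, for some $\theta_2>0$. So does $\cF_{H,f}$ for a filter $f$ and a time-independent Hamiltonian $H$ of this kind.
\end{fact}

\begin{fact}[Spectral flow~\cite{HW,BMNS}]\label{fact:flow}
There is a filter $f_1$ with the following property. If $H(t)$ is continuously differentiable and has a unique ground state and a gap of at least $1/4$, then the evolution generated by $\cF_{H(t),f_1}(H'(t))$ transports the ground state. There is also a filter $f_0$ with integral one whose Fourier transform vanishes outside $(-1/4,1/4)$.
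\end{fact}

\section{Stability of a product ground state}

The next lemma is a special case of known stability results. We include the argument of~\cite{BH,MZ} to make clear that the threshold does not depend on the dimensions of the sites.

\begin{lemma}\label{lem:stab}
Given $D$, $\varrho_0$ and $\theta$, there is a $J_0>0$ with the following property. Let $u_x$ act on $\{x\}^{+\varrho_0}$ and satisfy $u_x\ket0=0$ and $n_x/2\leq u_x\leq3$, where $n_x=1-\proj0_x$. Let $v_x$ be Hermitian and $(J,\theta)$-local at $x$, with $J\leq J_0$. Then $\sum_x(u_x+v_x)$ has a unique ground state and a gap of at least $1/4$.
\end{lemma}
\begin{proof}
Assume $J\leq1$. Put $H_t=\sum_x(u_x+tv_x)$ and $\hat N=\sum_xn_x$, so that $H_0\geq\hat N/2$. Suppose that the ground state is unique and the gap is at least $1/4$ on $[0,t]$, where $t\leq1$. By continuity, it suffices to show that the gap at $t$ is at least $1/3$.

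Let $W_t$ be the evolution of Fact~\ref{fact:flow}. Its generator has $(O(J),\theta')$-local terms. Define
\[
y_x=W_t^\dagger\,\cF_{H_t,f_0}(u_x+tv_x)\,W_t-\cF_{H_0,f_0}(u_x).
\]
Then $\sum_xy_x=W_t^\dagger H_tW_t-H_0$. By the choice of $f_0$, each $y_x$ has $\ket0$ as an eigenvector. By Fact~\ref{fact:lr}, $y_x$ is $(O(1),\theta'')$-local.

Moreover, $\|y_x\|=O(J)$. Indeed, the commutator of $\sum_zv_z$ with $e^{i\tau H_0}u_xe^{-i\tau H_0}$ has norm at most $J$ times a polynomial in $|\tau|$. Duhamel's formula thus gives $\|\cF_{H_t,f_0}(u_x)-\cF_{H_0,f_0}(u_x)\|=O(J)$. For the same reason, conjugation by $W_t$ changes an $(O(1),\theta'')$-local operator by $O(J)$.

Subtract a constant from $y_x$ so that $y_x\ket0=0$. Let $y_x^{(j)}$ be its partial expectation in $\ket0$ outside $\{x\}^{+j}$, and put $y_x^{(-1)}=0$. The difference $y_x^{(j)}-y_x^{(j-1)}$ is Hermitian, acts on $\{x\}^{+j}$, and annihilates $\ket0$. Its norm is at most $\delta_j=c\min\{J,e^{-j^{\theta''}}\}$, after decreasing $\theta''$ if necessary. It is therefore bounded below by $-\delta_j\sum_{z\in\{x\}^{+j}}n_z$. Summing over $j$ and $x$, we find
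\[
\sum_xy_x\geq-\sum_{j\geq0}(2j+1)^D\delta_j\,\hat N\geq-\hat N/6
\]
if $J_0$ is small enough. Up to an additive constant, $W_t^\dagger H_tW_t$ thus annihilates $\ket0$ and is at least $\hat N/3$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, 34:157, 1976.

\bibitem{AF} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A}, 37:L55, 2004.

\bibitem{AAV} A.~Anshu, I.~Arad, and T.~Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B}, 93:205142, 2016.

\bibitem{AKL} I.~Arad, T.~Kuwahara, and Z.~Landau. Connecting global and local energy distributions in quantum spin models on a lattice. \emph{J. Stat. Mech.}, 033301, 2016.

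\bibitem{BGNW} S.~Bachmann, A.~Getz, P.~Naaijkens, and N.~Wray. Stacking and the triviality of invertible phases. arXiv:2511.08382.

\bibitem{BMNS} S.~Bachmann, S.~Michalakis, B.~Nachtergaele, and R.~Sims. Automorphic equivalence within gapped phases of quantum lattice systems. \emph{Commun. Math. Phys.}, 309:835, 2012.

\bibitem{BHOS} F.~G.~S.~L. Brand\~ao, A.~W. Harrow, J.~Oppenheim, and S.~Strelchuk. Quantum conditional mutual information, reconstructed states, and state redistribution. \emph{Phys. Rev. Lett.}, 115:050501, 2015.

\bibitem{BK} F.~G.~S.~L. Brand\~ao and M.~J. Kastoryano. Finite correlation length implies efficient preparation of quantum thermal states. \emph{Commun. Math. Phys.}, 365:1, 2019.

\bibitem{BH} S.~Bravyi and M.~B. Hastings. A short proof of stability of topological order under local perturbations. \emph{Commun. Math. Phys.}, 307:609, 2011.

\bibitem{BHM} S.~Bravyi, M.~B. Hastings, and S.~Michalakis. Topological quantum order: stability under local perturbations. \emph{J. Math. Phys.}, 51:093512, 2010.

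\bibitem{BHV} S.~Bravyi, M.~B. Hastings, and F.~Verstraete. Lieb-Robinson bounds and the generation of correlations and topological quantum order. \emph{Phys. Rev. Lett.}, 97:050401, 2006.

\bibitem{FR} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.}, 340:575, 2015.

\bibitem{FF} H.~Federer and W.~H. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72:458, 1960.

\bibitem{Haah} J.~Haah. Local stabilizer codes in three dimensions without string logical operators. \emph{Phys. Rev. A}, 83:042330, 2011.

\bibitem{Has} M.~B. Hastings. Classifying quantum phases with the Kirby torus trick. \emph{Phys. Rev. B}, 88:165114, 2013.

\bibitem{HW} M.~B. Hastings and X.-G. Wen. Quasiadiabatic continuation of quantum states. \emph{Phys. Rev. B}, 72:045141, 2005.

\bibitem{KSY} A.~Kapustin, N.~Sopenko, and B.~Yang. A classification of invertible phases of bosonic quantum lattice systems in one dimension. \emph{J. Math. Phys.}, 62:081901, 2021.

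\bibitem{KFM} K.~Kato, F.~Furrer, and M.~Murao. Information-theoretical analysis of topological entanglement entropy and multipartite correlations. arXiv:1505.01917.

\bibitem{KKR} H.-S. Kim, I.~H. Kim, and D.~Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.

\bibitem{Kim} I.~H. Kim. Long-range entanglement is necessary for a topological storage of quantum information. arXiv:1304.3925.

\bibitem{KB} I.~H. Kim and B.~J. Brown. Ground state entanglement constrains low-energy excitations. arXiv:1410.7411.

\bibitem{KKiR} I.~H. Kim, A.~Kitaev, and D.~Ranard. Topological phases and extendible states. arXiv:2611.39255.

\bibitem{KLLRS} I.~H. Kim, M.~Levin, T.-C. Lin, D.~Ranard, and B.~Shi. Universal lower bound on topological entanglement entropy. arXiv:2302.00689.

\bibitem{KR} I.~H. Kim and D.~Ranard. Classifying 2D topological phases: mapping ground states to string-nets. arXiv:2405.17379.

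\bibitem{KP} A.~Kitaev and J.~Preskill. Topological entanglement entropy. \emph{Phys. Rev. Lett.}, 96:110404, 2006.

\bibitem{LW} M.~Levin and X.-G. Wen. Detecting topological order in a ground state wave function. \emph{Phys. Rev. Lett.}, 96:110405, 2006.

\bibitem{MZ} S.~Michalakis and J.~P. Zwolak. Stability of frustration-free Hamiltonians. \emph{Commun. Math. Phys.}, 322:277, 2013.

\bibitem{NSY} B.~Nachtergaele, R.~Sims, and A.~Young. Quasi-locality bounds for quantum lattice systems. I. \emph{J. Math. Phys.}, 60:061101, 2019.

\bibitem{SKK} B.~Shi, K.~Kato, and I.~H. Kim. Fusion rules from entanglement. \emph{Ann. Phys.}, 418:168164, 2020.

\bibitem{SFR} D.~Sutter, O.~Fawzi, and R.~Renner. Universal recovery map for approximate Markov chains. \emph{Proc. R. Soc. A}, 472:20150623, 2016. arXiv:1504.07251.

\bibitem{Uhl} A.~Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.}, 9:273, 1976.

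\bibitem{Why} Why 2D topological phases are classified by anyons, up to invertible states. arXiv:2612.49215.

\bibitem{ZH} L.~Zou and J.~Haah. Spurious long-range entanglement and replica correlation length. \emph{Phys. Rev. B}, 94:075151, 2016.

\end{thebibliography}

\end{document}
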